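# The Price of the Likelihood Principle in Offline Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

The EDD algorithm of Mao and Zhang (2024) reads an offline dataset only through its likelihood function, so it never uses the logging policy. This paper determines what that costs. Suppose there are $K$ models, the loss lies in $[0,1]$, and a learner who knows the logging policy can reach risk $R$ from one observation. We show that EDD reaches any risk $r>R$ from $\lceil\log K/\mathrm{kl}(r\Vert R)\rceil$ observations. In the worst case, no algorithm obeying the likelihood principle improves even the leading constant, and algorithms that first reduce the likelihood to a confidence set need twice as many observations. We also find the exact leading constant for the best algorithm that does not know the logging policy but may use the whole dataset. It improves on EDD by a factor of at most $4$, and the factor tends to $4$ as $r\downarrow R$. Finally, under deterministic feedback EDD has risk at most $R+\log K/N$ from $N$ observations, and its leading constant is optimal among all algorithms that do not know the logging policy.

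## 1 Introduction

In *offline decision making*, a learner chooses a decision from data that someone else collected. Offline reinforcement learning (RL) and off-policy evaluation (OPE) are the main examples. Mao and Zhang (2024) unify such problems in the framework of *Decision Making with Offline Feedback* (DMOF). Their algorithm, *Empirical Decision with Divergence* (EDD), minimizes the worst-case loss after penalizing each model by its negative log-likelihood.

The framework gives the learner more than the algorithm uses. A DMOF learner knows the law of the dataset under every model, and hence the logging policy. EDD uses only the likelihood ratios of the observed dataset, from which the logging policy cancels. It thus obeys the *likelihood principle* (Birnbaum, 1962), as do maximum likelihood, Bayesian methods and pessimism over likelihood confidence sets. Minimax algorithms need not obey it, which raises a first question:

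> *How much more data does a likelihood-based algorithm need than a minimax learner who knows the logging policy, and is EDD the best such algorithm?*

A learner who does not know the logging policy is not confined to the likelihood. It can inspect the logged actions, for example. This raises a second question:

> *How much of this price comes from not knowing the logging policy, and how much from the likelihood principle itself?*

We answer both questions with exact leading constants, for arbitrary bounded losses and without coverage assumptions. Our contributions are as follows.

1. We compare EDD directly with the minimax risk $R$ of one observation, which may itself be a batch of trajectories.
   - (Theorem 1) EDD has risk at most $r$ once $N\,\mathrm{kl}(r\Vert R)\ge\log K$.
   - (Theorem 2) Under deterministic feedback, $Nr\log(r/R)\ge\log K$ suffices. This gives excess risk $\log K/N$.
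2. (Theorem 3) The first bound is optimal among likelihood-based algorithms, and the second among all algorithms that do not know the logging policy. Replacing EDD's soft penalty by a confidence set doubles the sample size.
3. (Theorem 4 and Proposition 2) The price of not knowing the logging policy is governed by a new divergence $\Psi$. It satisfies $\mathrm{kl}\le\Psi\le4\,\mathrm{kl}$, and both constants are sharp.

**Table 1.** Worst-case number of observations needed to reach risk $r$ without knowing the logging policy, divided by $\log K$, as $K\to\infty$. Here $\sigma^2=R(1-R)$.

| Algorithm may use | Feedback | Limit | For $r=R+\epsilon$, $\epsilon\downarrow0$ | Attained by |
|---|---|---|---|---|
| a confidence set | any | $2/\mathrm{kl}(r\Vert R)$ | $4\sigma^2/\epsilon^2$ | minimax over the set |
| the likelihood | any | $1/\mathrm{kl}(r\Vert R)$ | $2\sigma^2/\epsilon^2$ | EDD |
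| the whole dataset | any | $1/\Psi(r\Vert R)$ | $\sigma^2/(2\epsilon^2)$ | Theorem 4 |
| the whole dataset | deterministic | $1/(r\log(r/R))$ | $1/\epsilon$ | EDD |

### 1.1 Organization of This Paper

Section 2 collects facts on relative entropy, and Section 3 sets up the problem. Sections 4 and 5 give the guarantees for EDD. Section 6 gives the lower bounds and compares the classes of algorithms. Section 7 concludes, and the appendices contain the proofs.

### 1.2 Related Works

**Complexity Measures for Offline Decision Making.** Following Foster et al. (2021), Mao and Zhang (2024) bound the minimax risk below, and the loss of EDD above, by an Offline Estimation Coefficient (OEC). The two bounds use different parameters. Liu et al. (2026) develop a related coefficient for $Q^\star$-approximation. Di et al. (2026) characterize convex offline bandits with a known logging policy up to doubly logarithmic factors. We take the minimax risk itself as the benchmark, so we need no complexity measure and no convexity.

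**The Value of Knowing the Data Distribution.** Robins and Ritov (1997) show that estimators which ignore known propensities can fail to be uniformly consistent. Ma et al. (2021) find the competitive ratio of OPE in multi-armed bandits with an unknown logging policy, up to a logarithmic factor.

The results closest to ours concern realizable binary classification. There, not knowing the input distribution costs a factor $O(\log K)$ in sample size for classes of size $K$ that contain the constant functions (Darnstädt et al., 2013). It can cost a factor $\Omega(\log K)$ (Golovnev et al., 2019). We borrow from these works the idea of a distribution that singles out the true model. We treat all bounded losses and noisy feedback, and we determine the dependence on the accuracy and the leading constants.

**Likelihood-Based Decisions.** Cattaneo (2013) studies decision rules that depend only on the loss and the likelihood function. Acharya et al. (2017) show by a change of measure that maximum likelihood competes with any estimator of a distribution property. Theorem 1 is an argument of this kind. We know of no earlier sharp sample complexity for the class of likelihood-based rules.

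**Techniques.** Lemma 1 is a truncated second-moment argument of the type used in soft covering (Han and Verdú, 1993). Theorem 2 uses the information carried by individual samples, as in Bu et al. (2020). The upper bound in Theorem 4 combines minimax duality with the chain rule, as in Lattimore and Szepesvári (2019).

## 2 Preliminaries on Relative Entropy

All spaces are finite and all logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information, and
$$\mathrm{kl}(p\Vert q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$
We set $0\log0=0\cdot\infty=0$. Besides the inequalities of Hoeffding and Pinsker, we use the following standard facts (Polyanskiy and Wu, 2025).

- *Data processing:* $\mathrm{KL}(P\Vert Q)\ge\mathrm{kl}(\mathbb E_Pg\Vert\mathbb E_Qg)$ for $g$ with values in $[0,1]$.
- *Donsker–Varadhan:* $\mathrm{KL}(P\Vert Q)\ge\mathbb E_P\log g-\log\mathbb E_Qg$ for $g\ge0$.
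- *Chain rule:* if $\theta$ takes $K$ values, then $\sum_tI(\theta;z_t\mid z_1,\dots,z_{t-1})\le\log K$. If the $z_t$ are independent, then also $\sum_tI(\theta;z_t)\le\log K$.
- *Chernoff's bound:* an average of $N$ i.i.d. variables in $[0,1]$ with mean at most $R$ exceeds $s>R$ with probability at most $e^{-N\mathrm{kl}(s\Vert R)}$.

## 3 Framework: DMOF with an Unknown Logging Policy

We have a model class $\mathcal M$ of size $K\ge2$, a decision space $\Pi$, and a loss $\mathcal L:\mathcal M\times\Pi\to[0,1]$, extended linearly to $\Delta(\Pi)$. A *design* is a family $P=(P_M)_{M\in\mathcal M}$ of laws on an observation space $\mathcal O$. Together these form a DMOF, whose minimax risk is
$$\mathfrak R(P)=\min_{\mathfrak A:\mathcal O\to\Delta(\Pi)}\ \max_{M\in\mathcal M}\ \mathbb E_{z\sim P_M}\mathcal L(M,\mathfrak A(z)).$$
Our learner sees $\mathcal D=(z_1,\dots,z_N)$, drawn i.i.d. from $P_{M^\star}$ for an unknown $M^\star\in\mathcal M$. We write $P_M(\mathcal D)=\prod_tP_M(z_t)$.

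**Definition 1 (Instances).** An *instance* consists of $(\mathcal M,\Pi,\mathcal L)$, a set of actions, and an outcome law $P_M(\cdot\mid a)$ for each model and action. It is *deterministic* if all outcome laws are point masses. A logging policy $\nu$ is a distribution over actions, and it induces the design $P^\nu_M(a,y)=\nu(a)P_M(y\mid a)$. We call $\nu$ *$R$-informative* if $\mathfrak R(P^\nu)\le R$.

Every finite family of designs arises in this way: use one action for each design, and let $\nu$ be a point mass.

**Definition 2 (Classes of Algorithms).** An algorithm maps $\mathcal D$ to $\Delta(\Pi)$. It may depend on the instance, on $N$, on $R$ and on the target risk, but not on $\nu$.

- It is *likelihood-based* if it depends on $\mathcal D$ only through the vector $\big(P_M(\mathcal D)/\max_{M'}P_{M'}(\mathcal D)\big)_{M\in\mathcal M}$.
- It is *set-based* if, for some $\beta\ge0$ fixed before the data are seen, it depends on $\mathcal D$ only through
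$$V_\beta=\Big\{M:P_M(\mathcal D)\ge e^{-\beta}\max_{M'}P_{M'}(\mathcal D)\Big\}.$$

Both statistics can be computed without $\nu$. Confidence sets around the maximum likelihood model are the standard tool of model-based pessimism (Uehara and Sun, 2022; Bhardwaj et al., 2023).

**Definition 3 (Overhead).** Let $0<R<r<1$. The overhead $N_{\rm all}(K,R,r)$ is the least $N\ge1$ with the following property. Every instance with $K$ models has an algorithm whose expected loss is at most $r$ for every $M^\star$ and every $R$-informative $\nu$.

We define $N_{\rm lik}$ and $N_{\rm set}$ by allowing only likelihood-based or set-based algorithms. We define $N_{\rm det}$ by allowing all algorithms but only deterministic instances.

## 4 Algorithm: EDD Against the Minimax Risk

This section bounds the loss of EDD for an arbitrary design. The proofs are in Appendix A.

For $\lambda>0$, EDD outputs
$$\hat p\in\arg\min_{p\in\Delta(\Pi)}\max_{M\in\mathcal M}\big[\mathcal L(M,p)+\lambda\log P_M(\mathcal D)\big].$$
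With a fixed rule for breaking ties, it is likelihood-based. Mao and Zhang analyze it through the Empirical Offline Estimation Coefficient
$$\mathtt{EOEC}_\lambda=\min_{p}\max_{M}\Big[\mathcal L(M,p)+\lambda\log\frac{P_M(\mathcal D)}{P_{M^\star}(\mathcal D)}\Big].$$
Since $\hat p$ attains this minimum, taking $M=M^\star$ gives their inequality $\mathcal L(M^\star,\hat p)\le\mathtt{EOEC}_\lambda$.

### 4.1 Competitive Guarantee of EDD

**Theorem 1.** *Let $\mathfrak R(P)\le R$, $\eta>0$ and $\lambda=1/(\eta N)$. For every $M^\star$,*
$$\mathbb E\exp\big(\eta N\cdot\mathtt{EOEC}_\lambda\big)\le K(1-R+Re^\eta)^N.\tag{1}$$
*In particular, let $0<R<r<1$ and $\eta=\log\frac{r(1-R)}{R(1-r)}$. Then $\mathbb P(\mathcal L(M^\star,\hat p)>r)\le Ke^{-N\mathrm{kl}(r\Vert R)}$, and*
$$N\,\mathrm{kl}(r\Vert R)\ge\log K\quad\Longrightarrow\quad\mathbb E\,\mathcal L(M^\star,\hat p)\le r.$$

**Remark 1 (Tuning without $R$).** By (1) and Jensen's inequality, $\eta=1$ gives expected loss at most $(e-1)R+\log K/N$. With Hoeffding's lemma, $\eta=\sqrt{8\log K/N}$ gives $R+\sqrt{\log K/(2N)}$.

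**Remark 2 (Comparison with the OEC).** Combining the OEC lower bound of Mao and Zhang with their i.i.d. likelihood lemma gives loss at most $3R+8\log(K/\delta)/N$ with probability $1-\delta$. That argument cannot go below $3R$. Theorem 1 reaches every $r>R$ because it never replaces the likelihood ratio by a Hellinger distance.

### 4.2 Guarantee for Confidence Sets

The two-stage counterpart of EDD has a similar guarantee, with an extra factor of two.

**Proposition 1.** *Let $\mathfrak R(P)\le R<s<1$, $\delta\in(0,1)$ and $\beta=\log(K/\delta)$. If $N\,\mathrm{kl}(s\Vert R)\ge2\log(K/\delta)$, then $\arg\min_p\max_{M\in V_\beta}\mathcal L(M,p)$ has expected loss at most $s+2\delta$.*

## 5 Fast Convergence for EDD under Deterministic Feedback

This section shows that without noise, the excess risk of EDD decays as $1/N$ for every loss. The proof is in Appendix B.

**Assumption 1.** For each $z\in\mathcal O$, all nonzero values of $P_M(z)$, $M\in\mathcal M$, are equal.

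The assumption holds for every logging policy in a deterministic instance. It also holds for trajectories of deterministic MDPs that share an initial distribution, under any behaviour policy. Under it, EDD is the minimax decision over the models consistent with the data, whatever the value of $\lambda$.

**Theorem 2.** *Suppose Assumption 1 holds and $\mathfrak R(P)\le R$ with $R>0$. For every $\lambda>0$ and $M^\star$, the quantity $v=\mathbb E\,\mathtt{EOEC}_\lambda$ satisfies $Nv\log(v/R)\le\log K$. Consequently,*
$$\mathbb E\,\mathcal L(M^\star,\hat p)\le R+\frac{\log K}{N}.$$

**Remark 3 (The Role of Noise).** Mao and Zhang also state, as a proposition, a $1/N$ rate for the sub-optimality gap in stochastic offline RL when the optimal policy is covered. That statement cannot hold in general. Take two uniformly logged Bernoulli arms with means $1/2$ and $1/2\pm c/\sqrt N$. For small $c$, Le Cam's two-point bound forces a gap of order $1/\sqrt N$ with constant probability. Their theorem for Markovian problems needs the loss to be the expectation of a nonnegative, model-independent function of the trajectory, and the gap need not have this form. We do not use either statement.

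## 6 Complementing the Guarantees with Lower Bounds

This section determines all four overheads. Throughout, $0<R<r<1$ are fixed, and $\sim$ means that the ratio tends to $1$ as $K\to\infty$. The proofs are in Appendix C.

### 6.1 Optimality of EDD

**Theorem 3.** *The bounds of Sections 4 and 5 have optimal leading constants:*
$$N_{\rm lik}\sim\frac{\log K}{\mathrm{kl}(r\Vert R)},\qquad N_{\rm set}\sim\frac{2\log K}{\mathrm{kl}(r\Vert R)},\qquad N_{\rm det}\sim\frac{\log K}{r\log(r/R)}.$$

In the hard instances, a decision includes the name of one model, and the named model suffers no loss. Each logging policy produces useful data under every model except one. A learner who knows the policy names that exception. Any other learner must find it among many models that look the same.

**Remark 4 (Offline RL).** In these instances every model has a decision with zero loss. The loss is therefore the sub-optimality gap of a bandit whose arm $\pi$ pays $1-\mathcal L(M,\pi)$, with the logged actions added as arms that pay nothing.

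### 6.2 Algorithms That Use the Whole Dataset

An unrestricted learner can learn about the model from the logged action as well as from its outcome. The next definition accounts for both sources.

**Definition 4.** For $0<R<r<1$, let
$$\Psi(r\Vert R)=\inf\ \mathbb E\big[U\log U+U\,\mathrm{kl}(\rho\Vert q)\big].$$
The infimum is over finitely supported random triples $(U,\rho,q)\in[0,\infty)\times[0,1]^2$ such that
$$\mathbb EU=1,\qquad\mathbb E\rho\le R,\qquad\mathbb E[U\rho]\ge r,\qquad\mathbb Eq\ge r.\tag{2}$$

Here $U$ measures how much the logger favours an action under a given model. The variable $\rho$ is the loss of a decision based on the real outcome, and $q$ is the loss when the learner simulates the outcome. The two terms of the objective correspond to the information in the action and in the outcome.

**Theorem 4.** *For every $K$ we have $N_{\rm all}\le1+\log K/\Psi(r\Vert R)$. Moreover,*
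$$N_{\rm all}\sim\frac{\log K}{\Psi(r\Vert R)}.$$

### 6.3 Comparing the Overheads

**Proposition 2.** *The function $\Psi(r\Vert R)$ is continuous in $r\in(R,1)$, and*
$$\mathrm{kl}(r\Vert R)\le\Psi(r\Vert R)\le\min\big\{4\,\mathrm{kl}(r\Vert R),\ r\log(r/R)\big\}.$$
*The ratio $\Psi/\mathrm{kl}$ tends to $4$ as $r\downarrow R$ and to $1$ as $r\uparrow1$.*

Not knowing the logging policy therefore accounts for the order of the overhead. The likelihood principle adds a factor of at most $4$, and a hard threshold adds a further factor of $2$.

Taking $r=2R$ with $R\le1/4$ shows that matching the informed risk within a factor of two has overhead of order $(\log K)/R$, even with deterministic feedback. The factor $1/R$ has no counterpart in the classification bound of Darnstädt et al. (2013).

## 7 Conclusion

Measured against a learner who knows the logging policy, EDD is an asymptotically optimal way to use the likelihood function. It needs half the data of any set-based algorithm, and at most four times the data of the best unrestricted one.

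The upper bounds hold for every $K$. The lower bounds are asymptotic in $K$ and worst-case over instances, so structured classes may have smaller overheads. The algorithm in Theorem 4 comes from a minimax argument, and finding an explicit rule that attains $\Psi$ remains open.

## A Missing Proofs in Section 4

In Appendices A and B, let $\mathfrak A$ attain $\mathfrak R(P)$ and put $\phi(M,z)=\mathcal L(M,\mathfrak A(z))$. Then $\mathbb E_{z\sim P_M}\phi(M,z)\le R$ for every $M$. The decision $\bar p=\frac1N\sum_t\mathfrak A(z_t)$ satisfies $\mathcal L(M,\bar p)=\frac1N\sum_t\phi(M,z_t)$. It is used only in the analysis.

### A.1 Proof of Theorem 1

Take $p=\bar p$ in the definition of $\mathtt{EOEC}_\lambda$ and bound the maximum by a sum:
$$e^{\eta N\cdot\mathtt{EOEC}_\lambda}\le\sum_M\frac{P_M(\mathcal D)}{P_{M^\star}(\mathcal D)}\prod_te^{\eta\phi(M,z_t)}.$$
Under $M^\star$, the term indexed by $M$ has expectation at most $\big(\mathbb E_{z\sim P_M}e^{\eta\phi(M,z)}\big)^N$. Since $e^{\eta x}\le1+(e^\eta-1)x$ on $[0,1]$, this proves (1).

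For the stated $\eta$,
$$\log(1-R+Re^\eta)=\log\frac{1-R}{1-r}=\eta r-\mathrm{kl}(r\Vert R).$$
Hence $\mathbb Ee^{\eta N(\mathtt{EOEC}_\lambda-r)}\le Ke^{-N\mathrm{kl}(r\Vert R)}$. Markov's inequality gives the tail bound, and Jensen's inequality gives the bound in expectation. ∎

### A.2 Proof of Proposition 1

Each ratio $P_M(\mathcal D)/P_{M^\star}(\mathcal D)$ has mean at most $1$, so $\mathbb P(M^\star\notin V_\beta)\le Ke^{-\beta}=\delta$.

If $M\in V_\beta$, then $P_{M^\star}(\mathcal D)\le e^\beta P_M(\mathcal D)$. Chernoff's bound therefore gives
$$\mathbb P\big(\exists M\in V_\beta:\mathcal L(M,\bar p)>s\big)\le e^\beta\sum_MP_M^{\otimes N}\big(\mathcal L(M,\bar p)>s\big)\le e^\beta Ke^{-N\mathrm{kl}(s\Vert R)}\le\delta.$$
Outside these two events, $V_\beta$ contains $M^\star$ and the minimax value over $V_\beta$ is at most $s$. ∎

## B Missing Proofs in Section 5

### B.1 Proof of Theorem 2

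We may assume $v>R$. Under Assumption 1, $\mathtt{EOEC}_\lambda$ is the value of the game $\mathcal L$ restricted to $V=\{M:P_M(\mathcal D)>0\}$. Given $\mathcal D$, draw $\theta\in V$ from a maximin strategy of this game. Then
$$\mathbb E[\mathcal L(\theta,p)\mid\mathcal D]\ge\mathtt{EOEC}_\lambda\qquad\text{for every }p\in\Delta(\Pi).$$
Let $z'\sim P_{M^\star}$ be independent of $(\theta,\mathcal D)$. The display gives both $\mathbb E\phi(\theta,z_t)\ge v$ and $\mathbb E\phi(\theta,z')\ge v$.

Put $b=v/R>1$ and
$$g(M,z)=\mathbf 1\{P_M(z)>0\}\,\big(1-\phi(M,z)+b\,\phi(M,z)\big).$$
Since $\theta\in V$, concavity of the logarithm gives
$$\mathbb E\log g(\theta,z_t)\ge\mathbb E\phi(\theta,z_t)\log b\ge v\log b.$$
Assumption 1 implies $P_{M^\star}(z)\mathbf 1\{P_M(z)>0\}\le P_M(z)$. Therefore
$$\mathbb Eg(\theta,z')\le1-\mathbb E\phi(\theta,z')+bR\le1-v+bR=1.$$
By Donsker–Varadhan, $I(\theta;z_t)\ge v\log b$ for each $t$. The $z_t$ are independent, so $Nv\log(v/R)\le\log K$. The last claim follows from $v\log(v/R)\ge v-R$. ∎

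## C Missing Proofs in Section 6

### C.1 A Helper Lemma

**Lemma 1.** *Let $\mathcal X$ be finite. For $i\in[K]$, let $h_i\ge0$ and $\ell_i\in[0,1]^{\mathcal X}$ be random, with the pairs $(h_i,\ell_i)$ conditionally independent given a $\sigma$-field $\mathcal G$. Suppose that $\mathbb E[h_i\mid\mathcal G]=1$, and that $\frac1K\sum_i\mathbb E[h_i\ell_i(x)\mid\mathcal G]\ge s$ for all $x$. Put*
$$\Gamma=\min_{j\in[K],\,x\in\mathcal X}\ \frac1K\sum_{i\ne j}h_i\ell_i(x).$$
*Then for every $B>0$,*
$$\mathbb E(s-\Gamma)_+\le\max_i\mathbb E\big[h_i\mathbf 1\{h_i>B\}\big]+\sqrt{|\mathcal X|B/K}+B/K.$$

*Proof.* Let $F(x)=\frac1K\sum_ih_i\mathbf 1\{h_i\le B\}\ell_i(x)$. Then $\Gamma\ge\min_xF(x)-B/K$, and
$$\mathbb E[F(x)\mid\mathcal G]\ge s-\frac1K\sum_i\mathbb E\big[h_i\mathbf 1\{h_i>B\}\mid\mathcal G\big].$$
Each of the $K$ summands has conditional second moment at most $B$, so $\mathrm{Var}(F(x)\mid\mathcal G)\le B/K$. Hence $\mathbb E\max_x|F(x)-\mathbb E[F(x)\mid\mathcal G]|\le\sqrt{|\mathcal X|B/K}$. Adding the three errors proves the claim. ∎

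**How the lemma is used.** All our hard instances have
$$\mathcal M=[K],\qquad\Pi=[K]\times\mathcal X,\qquad\mathcal L(i,(j,x))=\mathbf 1\{i\ne j\}\,\ell_i(x),\tag{3}$$
and a logging policy $\nu_\theta$ for each $\theta\in[K]$. The *$\theta$-planted law* is the law of the data under model $\theta$ and policy $\nu_\theta$.

Suppose an algorithm is a function of a statistic whose $\theta$-planted law has density $h_\theta$ with respect to a common *null law*. Its expected loss, averaged over $\theta$, is then
$$\mathbb E_{\rm null}\Big[\frac1K\sum_\theta h_\theta\,\mathcal L(\theta,\text{output})\Big]\ge\mathbb E_{\rm null}\Gamma.$$
We always take $B=K^{1-\gamma}$ for a constant $\gamma>0$, and $|\mathcal X|=K^{o(1)}$. The last two errors in Lemma 1 are then $o(1)$. The first is the largest $\theta$-planted probability of the event $h_\theta>K^{1-\gamma}$.

### C.2 Proof of Theorem 3

The upper bounds follow from Theorem 1, Proposition 1 and Theorem 2. In Proposition 1, take $\delta=(r-s)/2$, let $K\to\infty$, and then let $s\uparrow r$. In Theorem 2, use that $v\log(v/R)$ is increasing for $v\ge R$.

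For each lower bound, fix $\epsilon\in(0,1)$ and let $N\ge1$ be at most $1-\epsilon$ times the claimed value. By continuity, there are a rational $s\in(r,1)$ and a $\gamma\in(0,1/5)$ such that $N$ is at most $1-3\gamma$ times the claimed value with $r$ replaced by $s$. Neither depends on $K$ or $N$. We construct an instance that forces expected loss at least $s-o(1)$, which exceeds $r$ for large $K$. All error terms are uniform in $N$ and $\theta$.

Choose $T$ with $sT$ an integer. Use (3) with
$$\mathcal X=\{0,\dots,T-1\},\qquad\ell_i(x)=\mathbf 1\{(i+x)\bmod T<sT\}.$$
The average of $\ell_i(x)$ over $x$ is $s$, and its average over $i$ is within $T/K$ of $s$. We apply Lemma 1 with $s-T/K$ in place of $s$.

For i.i.d. uniform $x_1,\dots,x_N$, put $n_i=\sum_t\ell_i(x_t)$ and $\mathcal G=\sigma(x_1,\dots,x_N)$. There are at most $T$ distinct functions $\ell_i$, and $N=O(\log K)$. By Hoeffding's inequality, the event
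$$\mathcal E=\big\{\max_i|n_i-sN|\le(\log K)^{2/3}\big\}$$
has probability $1-o(1)$.

**Deterministic instances.** Here $Ns\log(s/R)\le(1-3\gamma)\log K$.

An action is a pair $(x,S)$ with $S\subseteq[K]$. Model $i$ returns the outcome $0$ if $i\in S$, and the outcome $i$ otherwise. Under $\nu_\theta$, the point $x$ is uniform and $\theta\in S$. Given $x$, each $i\ne\theta$ belongs to $S$ independently with probability $(R/s)^{\ell_i(x)}$.

Consider the rule that outputs $(\theta,x)$ on outcome $0$ and $(i,x)$ on outcome $i$. It has risk $0$ under $\theta$ and risk $s\cdot R/s=R$ under every other model. So $\nu_\theta$ is $R$-informative.

Under the planted law all outcomes are $0$, so the statistic is the sequence of actions. Let the null law sample the membership of every index, including $\theta$, by the random rule above. Then
$$h_\theta=\mathbf 1\{\theta\in S_1\cap\dots\cap S_N\}\,(s/R)^{n_\theta}.$$
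Under the null law these variables are conditionally independent with mean $1$ given $\mathcal G$. On $\mathcal E$ we have $\log h_\theta\le(1-3\gamma+o(1))\log K$. Lemma 1 gives the claim.

**A family of designs.** For the other two bounds, put
$$\kappa=\mathrm{kl}(s\Vert R),\qquad w_1=\frac Rs,\qquad w_0=\frac{1-R}{1-s}.$$
Then $sw_1+(1-s)w_0=1$ and $w_1^sw_0^{1-s}=e^{-\kappa}$.

Given $\theta$ and a finitely valued variable $Z\ge0$ with mean $1$, define a design $P^{\theta,Z}$ with observation $(x,(Z_i)_{i\ne\theta})$ as follows. Under model $\theta$, the point $x$ is uniform and the $Z_i$ are independent copies of $Z$, independent of $x$. Model $i\ne\theta$ has density $w_{\ell_i(x)}Z_i$ with respect to model $\theta$.

The decision $(\theta,x)$ has risk $0$ under $\theta$ and risk $sw_1=R$ under every other model. So $\mathfrak R(P^{\theta,Z})\le R$. After $N$ observations, the likelihood ratios against $\theta$ are $\Lambda_\theta=1$ and, for $i\ne\theta$,
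$$\Lambda_i=W_i\prod_tZ_{i,t},\qquad W_i=w_1^{n_i}w_0^{N-n_i}.\tag{4}$$
On $\mathcal E$ we have $\log W_i=-N\kappa+o(\log K)$.

**Likelihood-based algorithms.** Here $N\kappa\le(1-3\gamma)\log K$.

Let $Z$ take the values $e^\kappa$, $1/w_1$ and $1/w_0$ with probabilities $(1-2\delta)e^{-\kappa}$, $\delta w_1$ and $\delta w_0$, and let $Z=0$ otherwise. Fix $\delta>0$ small enough that these probabilities sum to at most $1$ and $-\log(1-2\delta)\le\gamma\kappa$. Then $\mathbb EZ=1$. The instance has one action for each design $P^{\theta,Z}$, and $\nu_\theta$ is the corresponding point mass.

A likelihood-based algorithm is a function of $(x_1,\dots,x_N,\Lambda)$. Let the null law generate all $K$ coordinates of $\Lambda$ by (4), and put $p_i=\mathbb P_{\rm null}(\Lambda_i=1\mid\mathcal G)$.

To bound $p_i$, let $m\ge0$ be the largest multiple of $T$ with $sm\le n_i$ and $(1-s)m\le N-n_i$. Consider one sequence $Z_{i,1},\dots,Z_{i,N}$ consisting of

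- $m$ entries equal to $e^\kappa$,
- $n_i-sm$ entries equal to $1/w_1$, and
- $N-n_i-(1-s)m$ entries equal to $1/w_0$.

Its product is exactly $1/W_i$. Computing its probability gives
$$p_i\ge W_i(1-2\delta)^m\delta^{N-m}>0.$$
The $\theta$-planted law therefore has density $h_\theta=\mathbf 1\{\Lambda_\theta=1\}/p_\theta$. Under the null law these variables are conditionally independent with mean $1$ given $\mathcal G$.

On $\mathcal E$ we have $N-m=O((\log K)^{2/3})$, so
$$\log h_\theta\le(1+\gamma)N\kappa+o(\log K)\le(1-2\gamma+o(1))\log K.$$
Lemma 1 gives the claim.

**Set-based algorithms.** Here $N\kappa\le2(1-3\gamma)\log K$.

For $b>0$, let $Z^{(b)}$ equal $e^{b/N}$ with probability $e^{-b/N}$, and $0$ otherwise. The product of $N$ copies is $e^b$ with probability $e^{-b}$, and $0$ otherwise. The instance has two actions for each $\theta$, one for each design below. It therefore does not depend on the algorithm's threshold $\beta$.

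*Case 1: $\beta\ge(1-3\gamma)\log K$.* Use $P^{\theta,Z^{(b)}}$ with $b=\min\{N\kappa,(1-\gamma)\log K\}$, and let $S=\{i:\Lambda_i>0\}$. Under the planted law, $S$ contains $\theta$ and contains each other index independently with probability $e^{-b}$.

On $\mathcal E$, every $i\in S\setminus\{\theta\}$ has $\log\Lambda_i=b-N\kappa+o(\log K)$, where
$$-(1-5\gamma)\log K\le b-N\kappa\le0.$$
For large $K$, the log-likelihoods in $S$ thus differ by less than $\beta$. Hence $V_\beta=S$ with probability $1-o(1)$.

Let the null law include every index in $S$ independently with probability $e^{-b}$. The planted law of $S$ has density $h_\theta=e^b\mathbf 1\{\theta\in S\}\le K^{1-\gamma}$. Lemma 1, with the trivial $\sigma$-field, gives the claim.

*Case 2: $\beta<(1-3\gamma)\log K$.* Put $b=(1-\gamma)\log K$ and $G=\{i:\ell_i(0)=0\}$, so that $|G|\ge(1-s)K-T$. Use the following design.

- Model $\theta$ emits independent copies $(Z_i)_{i\in G\setminus\{\theta\}}$ of $Z^{(b)}$.
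- Model $i\in G\setminus\{\theta\}$ has density $Z_i$ with respect to model $\theta$.
- Every other model emits its own name.

Outputting $(i,0)$ on seeing the name $i$, and $(\theta,0)$ otherwise, has risk $0$ under every model.

Let $S$ contain each element of $G$ independently with probability $K^{\gamma-1}$. Under the planted law, the models other than $\theta$ with positive likelihood are distributed as $S\setminus\{\theta\}$. Each has likelihood ratio $e^b>e^\beta$ against $\theta$.

With probability $1-o(1)$, the set $S$ is nonempty and omits $\theta$, and then $V_\beta=S$. The algorithm's output is therefore within $o(1)$ in total variation of a law that does not depend on $\theta$. Every fixed decision has average loss at least $s-(T+1)/K$ over $\theta$, which gives the claim. ∎

### C.3 Proof of Proposition 2

**Lower bound.** For a triple satisfying (2), data processing gives
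$$\mathbb E[U\log U]\ge\mathrm{kl}\big(\mathbb E[U\rho]\,\Vert\,\mathbb E\rho\big)\ge\mathrm{kl}(r\Vert R).$$

**Upper bounds.** For $\alpha\in(0,R]$, define $\tau$ by $1-\tau=(1-\alpha)(1-r)/(1-R)$. Take
$$(U,\rho,q)=\begin{cases}(\tau/\alpha,\ 1,\ 1)&\text{with probability }\alpha,\\[2pt]\Big(\dfrac{1-r}{1-R},\ \dfrac{R-\alpha}{1-\alpha},\ \dfrac{r-\alpha}{1-\alpha}\Big)&\text{with probability }1-\alpha.\end{cases}$$
All four constraints in (2) hold with equality, and the objective equals
$$\tau\log\frac\tau\alpha+(r-\tau)\log\frac{r-\tau}{r-\alpha}.$$
For $\alpha=R$ this is $r\log(r/R)$. For $\alpha=R/(2-R)$, call it $F(r)$. With $d=2r-rR-R$, we have
$$(2-R)F(r)=(2r-R)\log\frac{2r-R}{R}+R(1-r)\log\frac{R(1-r)}{d}.$$
Direct computation gives $F(R)=F'(R)=0$. Since $d\ge r(1-R)$ and $r\ge R$,
$$(2-R)F''(r)=\frac4{2r-R}+\frac{4R(1-R)^2}{(1-r)d^2}\le\frac4r+\frac4{r(1-r)}\le\frac{4(2-R)}{r(1-r)}.$$
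The second derivative of $\mathrm{kl}(r\Vert R)$ in $r$ is $1/(r(1-r))$. Integrating twice gives $F\le4\,\mathrm{kl}$.

Mixing the laws of feasible triples shows that $\Psi$ is convex in $r$. It is finite, and hence continuous on $(R,1)$. As $r\uparrow1$, both $\mathrm{kl}(r\Vert R)$ and $r\log(r/R)$ tend to $\log(1/R)$, so $\Psi/\mathrm{kl}\to1$.

**The limit $r\downarrow R$.** Put $\epsilon=r-R$ and $\sigma^2=R(1-R)$. Implied constants below depend only on $R$. By the upper bound, it suffices to consider feasible triples with objective $c\le5\,\mathrm{kl}(r\Vert R)=O(\epsilon^2)$.

Define two laws for the triple together with a bit $J$. Under $Q$, the triple has its given law and $J\sim\mathrm{Ber}(q)$. Under $P$, the law of the triple is tilted by $U$ and $J\sim\mathrm{Ber}(\rho)$. Then $\mathrm{KL}(P\Vert Q)=c$, so their total variation distance is $O(\epsilon)$ by Pinsker's inequality. In particular, $r'=\mathbb E_P\rho$ satisfies $r\le r'\le R+O(\epsilon)$.

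Let $g=2\rho-J-r'$, so that $|g|\le2$. We have
$$\mathbb E_Pg=0,\qquad\mathbb E_Pg^2=r'(1-r'),\qquad\mathbb E_Qg\le2R-2r=-2\epsilon.$$
Hence $\mathbb E_Qg^2=\sigma^2+O(\epsilon)$. Donsker–Varadhan with $t=2\epsilon/\sigma^2$ gives
$$c\ge-\log\mathbb E_Qe^{tg}\ge1-\mathbb E_Qe^{tg}\ge2t\epsilon-\frac{t^2\sigma^2}{2}-O(\epsilon^3)=\frac{2\epsilon^2}{\sigma^2}-O(\epsilon^3).$$
Since $\mathrm{kl}(r\Vert R)=\epsilon^2/(2\sigma^2)+O(\epsilon^3)$, the ratio tends to $4$. ∎

### C.4 Proof of Theorem 4

**Upper bound.** Suppose that on some instance no algorithm with $N$ observations guarantees risk $r$. We show that $N\Psi(r\Vert R)\le\log K$.

The algorithms form a compact convex set, and each risk is a linear function on it. By compactness, finitely many pairs of a model and an $R$-informative policy already defeat every algorithm. The minimax theorem then gives a prior on such pairs $(\theta,\nu)$ under which every algorithm has expected loss at least $r$.

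Draw $(\theta,\nu)$ from this prior, and then draw the observations $z_t=(a_t,y_t)$. Fix $t$ and put $H=(z_1,\dots,z_{t-1})$. Let $\mu_H$ be the posterior law of $\theta$, and write
$$\nu_{\theta,H}(a)=\mathbb P(a_t=a\mid\theta,H),\quad\nu_H(a)=\mathbb P(a_t=a\mid H),\quad P_H(y\mid a)=\mathbb P(y_t=y\mid H,a_t=a).$$
For every $(a,y)$, choose
$$\pi_H(a,y)\in\arg\min_\pi\sum_M\mu_H(M)P_M(y\mid a)\mathcal L(M,\pi).$$

Let $Q$ be the law under which $(\theta,H)$ has its true distribution and $a\sim\nu_H$ is conditionally independent of $\theta$ given $H$. Define
$$U=\frac{\nu_{\theta,H}(a)}{\nu_H(a)},\quad\rho=\sum_yP_\theta(y\mid a)\mathcal L(\theta,\pi_H(a,y)),\quad q=\sum_yP_H(y\mid a)\mathcal L(\theta,\pi_H(a,y)).$$
Clearly $\mathbb E_QU=1$. The other constraints in (2) also hold under $Q$:

- For every $\nu$, the rule $\pi_H$ is Bayes for the design $P^\nu$ and the prior $\mu_H$. Its Bayes risk is linear in $\nu$, and it is at most $R$ when $\nu$ is $R$-informative. Since $\nu_H=\mathbb E[\nu\mid H]$ is a mixture of such policies, $\mathbb E_Q\rho\le R$.
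- $\mathbb E_Q[U\rho]$ is the expected loss of the algorithm that outputs $\pi_H(a_t,y_t)$. It is therefore at least $r$.
- $\mathbb E_Qq$ is the expected loss of the algorithm that draws a fresh pair $(a,y)$ from $\nu_H(a)P_H(y\mid a)$ and outputs $\pi_H(a,y)$. It is also at least $r$.

By data processing,
$$I(\theta;z_t\mid H)=\mathbb E_Q\Big[U\log U+U\,\mathrm{KL}\big(P_\theta(\cdot\mid a)\,\Vert\,P_H(\cdot\mid a)\big)\Big]\ge\mathbb E_Q\big[U\log U+U\,\mathrm{kl}(\rho\Vert q)\big]\ge\Psi(r\Vert R).$$
Summing over $t$ gives $N\Psi(r\Vert R)\le\log K$.

**Lower bound.** Fix $\epsilon\in(0,1)$ and let $1\le N\le(1-\epsilon)\log K/\Psi(r\Vert R)$. All error terms below are uniform in $N$.

*Step 1: choosing a triple.* By Proposition 2, there are $s\in(r,1)$ and a triple feasible for $\Psi(s\Vert R)$ whose objective is less than $\Psi(r\Vert R)/(1-\epsilon)$. Replacing $q$ by $\max\{q,\rho\}$ preserves feasibility and does not increase the objective. So we may assume $\mathbb E[Uq]\ge s$.

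Move each value of $q$ by at most $1/T$ into $\{1/T,\dots,(T-1)/T\}$. The objective is finite, so its change tends to $0$ as $T\to\infty$. Fix $T$ large enough that $s'=s-2/T>r$ and the new objective $c$ is still less than $\Psi(r\Vert R)/(1-\epsilon)$. Then $Nc\le(1-2\gamma)\log K$ for a constant $\gamma>0$. Both $\mathbb Eq$ and $\mathbb E[Uq]$ are now at least $s-1/T$.

*Step 2: one action.* Let $\omega=(U,\rho,q,S)$, where $S$ is a uniformly random subset of $[T]$ of size $qT$. For $y\in[T]$, put
$$P(y\mid\omega)=\begin{cases}\rho/(qT),&y\in S,\\(1-\rho)/((1-q)T),&y\notin S,\end{cases}\qquad f(\omega,y)=T\,U\,P(y\mid\omega).$$
For each $y$, we have $\mathbb Ef(\omega,y)=1$ and $\mathbb E[f(\omega,y)\log f(\omega,y)]=c$. For $y'\ne y$, we also have
$$\mathbb P(y\in S)=\mathbb Eq,\quad\mathbb E\big[f(\omega,y)\mathbf 1\{y\in S\}\big]=\mathbb E[U\rho],\quad\mathbb E\big[f(\omega,y)\mathbf 1\{y'\in S\}\big]=\mathbb E\Big[U\,\frac{qT-\rho}{T-1}\Big].\tag{5}$$
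Since $(qT-\rho)/(T-1)\ge q-1/T$, all three quantities in (5) are at least $s'$.

*Step 3: a random instance.* Put $A=\lceil(\log K)^6\rceil$ and $\xi=(\log K)^{-2}$. Draw an array of independent copies $\omega_{i,a}$ of $\omega$, for $i\in[K]$ and $a\in[A]$. The actions are $[A]$, and the outcome laws are $P_i(y\mid a)=P(y\mid\omega_{i,a})$. Use (3) with
$$\mathcal X=[A]\times[T],\qquad\ell_i(a,y)=\mathbf 1\{y\in S_{i,a}\},\qquad\nu_\theta(a)\propto U_{\theta,a}.$$
Call the array *good* if, for all $\theta$ and all $i\ne\theta$,
$$\Big|\frac1A\sum_aU_{\theta,a}-1\Big|\le\xi,\qquad\frac1A\sum_aU_{\theta,a}\,\rho_{i,a}\le R+\xi.$$
The summands are bounded and $A\xi^2\ge(\log K)^2$. By Hoeffding's inequality and a union bound, the array is good with probability $1-o(1)$.

For a good array and the policy $\nu_\theta$, the decision $(\theta,(a,y))$ has risk at most $(R+\xi)/(1-\xi)$ under every model. We multiply the loss by $R(1-\xi)/(R+\xi)=1-o(1)$, which makes every $\nu_\theta$ $R$-informative.

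*Step 4: applying Lemma 1.* Let the null law of the data be uniform over the sequences $(a_t,y_t)_{t\le N}$ with distinct actions, independently of the array. Put $h_i=\prod_tf(\omega_{i,a_t},y_t)$.

For a good array, the $\theta$-planted probability of such a sequence is at least its null probability times
$$(1+\xi)^{-N}(1-N^2/A)\,h_\theta=(1-o(1))\,h_\theta.$$
Hence every algorithm has average loss at least $(1-o(1))\,\mathbb E[\Gamma\mid\text{array}]$.

Now let $\mathcal G$ be generated by the null data, and let the array be random. The pairs $(h_i,\ell_i)$ are conditionally independent given $\mathcal G$. Because the actions are distinct, $\mathbb E[h_i\mid\mathcal G]=1$, and $\mathbb E[h_i\ell_i(a,y)\mid\mathcal G]$ is one of the three quantities in (5). It is therefore at least $s'$.

Under the law tilted by $h_i$, the variable $\log h_i$ is a sum of $N$ i.i.d. bounded terms with mean $c$. Chebyshev's inequality gives
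$$\mathbb E\big[h_i\mathbf 1\{h_i>K^{1-\gamma}\}\big]=O\big(N/(\gamma\log K)^2\big)=o(1).$$
Lemma 1 yields $\mathbb E(s'-\Gamma)_+=o(1)$. Since the array is good with probability $1-o(1)$, some good array satisfies $\mathbb E[\Gamma\mid\text{array}]\ge s'-o(1)$. For large $K$, every algorithm has worst-case expected loss greater than $r$ on that instance. ∎
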